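\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}

\title{Rate of convergence to consensus of the Cucker-Smale model with periodic delays and strong coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a Cucker-Smale system of at least three agents reaches consensus when the coupling strength $\lambda$ is large and the delay $\tau$ is positive and periodic, with $|\tau'|\le c<1$. The answer depends on the dynamics of the map $t\mapsto t-\tau(t)$. For a limit formation whose agents do not all have the same total communication weight, the optimal asymptotic rate $r$ satisfies $\min\{r,1\}=e^{-\lambda h_2+o(\lambda)}$, where $h_2$ is the second largest depth of the trapping regions of this map. If $\tau$ is $C^1$, there is a single trapping region and all periodic orbits are hyperbolic, then the rate stays bounded away from zero as $\lambda\to\infty$. This last statement holds for all weights between two positive constants, symmetric or not. An arbitrarily small modulation of a constant delay can produce either behavior.
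\end{abstract}

\section{Introduction}

Alignment models describe how animals, robots or people come to share a velocity or an opinion without central control. In the model of Cucker and Smale \cite{CS}, each of $N$ agents, with position $x_i\in\RR^d$ and velocity $v_i\in\RR^d$, relaxes towards the velocities of the others. The weights depend on the mutual distances and are multiplied by a coupling strength $\lambda>0$. Without delay the role of $\lambda$ is simple: near a given formation, velocity differences decay at a rate proportional to $\lambda$.

\paragraph{Cucker-Smale with seasonal delays.}
Pignotti and Tr\'elat \cite{PT} studied the system
\begin{equation}\label{model}
\boxed{
\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\frac\lambda N\sum_{j\ne i}\psi_{ij}(t-\tau(t))\big(v_j(t-\tau(t))-v_i(t)\big),\quad i=1,\dots,N,
\end{aligned}}
\end{equation}
and named seasonal effects as one reason for the delay to vary. We follow up this suggestion. Throughout, $N\ge3$ and $\tau$ is a Lipschitz function with
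\begin{equation}\label{tau}
\tau(t+1)=\tau(t),\qquad 0<\underline\tau\le\tau(t)\le\overline\tau,\qquad|\tau'(t)|\le c<1 .
\end{equation}
Any other period is reduced to $1$ by a change of time unit. Unless otherwise stated,
\begin{equation}\label{pot}
\psi_{ij}(t)=\psi(|x_i(t)-x_j(t)|),\qquad\psi:[0,\infty)\to(0,1]\ \text{continuous}.
\end{equation}
By the method of steps, continuous data on $[-\tau(0),0]$ determine a unique global solution. We write $d_X(t)$ and $d_V(t)$ for the diameters of $\{x_i(t)\}_i$ and $\{v_i(t)\}_i$.

\begin{Definition}{\rm
A solution \emph{converges to the formation} $\xi\in(\RR^d)^N$ if $x_i(t)-x_j(t)\to\xi_i-\xi_j$ for all $i,j$. The \emph{optimal rate} $r(\lambda,\xi)$ is the supremum of the numbers $r$ such that every solution converging to $\xi$ satisfies $d_V(t)=O(e^{-rt})$.
}\end{Definition}

Our question is whether seasonality helps or hinders a strongly coupled flock: what happens to $r(\lambda,\xi)$ as $\lambda\to\infty$? The bound on $\tau'$, which serves in \cite{PT} to control a Lyapunov functional, acquires a second meaning here. It makes
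$$\theta(t)=t-\tau(t)$$
the lift of a homeomorphism of the circle. We shall see that the rate is governed by the periodic orbits of this homeomorphism.

\paragraph{State of the art.}
The rates found in \cite{PT} require $\lambda\overline\tau$ to be small. For the variant with weights $\psi(|x_i(t)-x_j(t-\tau)|)$ and long-range $\psi$, this restriction was removed by Rodr\'iguez Cartabia \cite{RC} for constant delays and by Continelli \cite{Co} for bounded variable delays. Their estimates are global, but the rates they give are $O(e^{-3K\overline\tau})$, where $K=\lambda\frac{N-1}N\sup\psi$ in our normalization. These works do not decide whether an exponential loss really occurs. For constant delays, the spectral theory of equations with large delay \cite{LWY} points to a polynomial loss only.

Circle maps have appeared in other questions on variable delays. Mallet-Paret and Nussbaum \cite{MN} used them to study analyticity of solutions. Otto, M\"uller and Radons \cite{OMR,MOR} showed that mode locking of $\theta$ changes the Lyapunov spectrum and can produce solutions made of long plateaus. Closest to our subject, M\"uller-Bender and Valani \cite{MV} considered a Vicsek-type model with chaotic internal dynamics. By simulations and an approximate stability analysis, they found that mode locking enhances order. We know of no earlier determination of the consensus rate in terms of $\theta$. For \eqref{model}, mode locking turns out to act in both directions.

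\paragraph{Framework and structure of the present paper.}
We represent the velocities by a random walk that runs backwards in time, as in the classical duality for the voter model \cite{Li}. For large $\lambda$ this walk is a small one-sided perturbation of the iteration of $\theta$. The principle that a spectral gap is then governed by a second largest barrier comes from Freidlin and Wentzell \cite[Chapter 6]{FW}. We prove it directly for our walk, with no nondegeneracy assumption on $\theta$.

In Section \ref{S2}, Theorem \ref{slow} gives the exact exponential order of $\min\{r(\lambda,\xi),1\}$, for every delay satisfying \eqref{tau} and every formation whose agents do not all have the same total weight. In Section \ref{S3}, Theorem \ref{fast} gives a global estimate with a rate independent of $\lambda$ and $N$, for large $\lambda$, weights bounded below and an open set of $C^1$ delays. Together they yield a dichotomy for generic $C^1$ delays. Section \ref{S4} treats sinusoidal delays, and Section \ref{S5} lists what remains open.

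\section{The optimal rate: spectral analysis}\label{S2}

\subsection{The main result}

\paragraph{Several notations.}
Fix a formation $\xi$ and put
$$w_{ij}=\frac1N\psi(|\xi_i-\xi_j|)\quad(i\ne j),\qquad\kappa_i=\sum_{j\ne i}w_{ij}\le1,\qquad\kappa_*=\min_i\kappa_i .$$
We call $\kappa_i$ the \emph{degree} of agent $i$.

The rotation number $\rho=\lim_n(t-\theta^n(t))/n>0$ exists and does not depend on $t$ \cite[Chapter 11]{KH}. If $\rho$ is irrational, all forward and backward orbits of $\theta$ modulo $1$ have the same limit set, and this set is perfect. If $\rho=p/q$ in lowest terms, the map
$$G=\theta^q+p$$
has fixed points and commutes with $\theta$ and with integer translations. In that case a \emph{trap} is a connected component $I=(a,b)$ of $\{t\in\RR: G(t)>t\}$, and the \emph{channel} of $I$ is the family of traps $\{\theta^k(I)\}_{k\in\ZZ}$. Note that $\theta^q(I)=I-p$. When $\rho$ is irrational there are no traps.

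A \emph{path} is a sequence of \emph{labels} $i_k\in\{1,\dots,N\}$, \emph{dates} $t_k\in\RR$ and \emph{kicks} $e_k\ge0$ such that
\begin{equation}\label{path}
i_{k+1}\ne i_k,\qquad t_{k+1}=\theta(t_k-e_k).
\end{equation}
Its \emph{cost} is $\sum_k\kappa_{i_k}e_k$, and it is \emph{free} if its cost is zero. Since $\theta$ is increasing and $2$-Lipschitz, lowering $t_0$ or increasing a kick lowers all later dates, and
\begin{equation}\label{lip}
0\le\theta^n(t_0)-t_n\le2^n\sum_{k<n}e_k .
\end{equation}
A path has \emph{passed} $z$ at step $n$ if $t_n\le\theta^n(z)$. This then remains true at all later steps. The \emph{depth} of a trap $I=(a,b)$ is
$$h(I)=\inf\{\text{cost of a path that starts at the date $b$ and passes $a$}\}.$$
As $N\ge3$, any two labels can be joined in any number $n\ge2$ of steps. Inserting free steps thus shows that the initial label may be prescribed without changing $h(I)$, and that all traps of a channel have the same depth.

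We have $0<h(I)\le\kappa_*|I|$. One kick gives the upper bound. For the lower bound, set $z_j=t_{jq}+jp$ and let $\sigma_j$ be the cost of the steps $jq,\dots,jq+q-1$. By \eqref{lip},
\begin{equation}\label{zj}
z_{j+1}\ge G(z_j)-2^q\sigma_j/\kappa_* .
\end{equation}
Hence, for $z\in I$, a path from $b$ of cost less than $2^{-q}\kappa_*(G(z)-z)$ has $z_j\ge z$ for all $j$.

If $G(z)=z$, each channel has exactly one trap in $[\theta(z),z]$. So the depths of the channels have sum at most $\kappa_*\overline\tau$. We list them, with repetitions, as $h_1\ge h_2\ge\cdots$, completing the list with zeros if it is finite.

\begin{Theorem}\label{slow}
Assume \eqref{tau}, \eqref{pot} and $N\ge3$. If the degrees of $\xi$ are not all equal, then $r(\lambda,\xi)>0$ and
\begin{equation}\label{main}
\lim_{\lambda\to\infty}\frac1\lambda\log\min\{r(\lambda,\xi),1\}=-h_2 .
\end{equation}
In particular, the optimal rate is exponentially small in $\lambda$ if and only if the delay has at least two channels.
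\end{Theorem}

\begin{Remark}\label{integer}{\rm
The exponent is explicit when $\tau$ takes an integer value $p$. Then $\rho=p$, the traps are the components of $\{\tau<p\}$, and the channels are their classes modulo $p$. As long as $z_j-e_j$ stays in $(a,b]$ we have $z_{j+1}=G(z_j-e_j)\ge z_j-e_j$. Passing $a$ therefore needs kicks of total size $b-a$, and $h(I)=\kappa_*|I|$.
}\end{Remark}

\begin{Remark}{\rm
The assumption on the degrees cannot be dropped. If $\psi\equiv1$, each difference $y=v_i-v_j$ solves $\dot y=-\lambda\frac{N-1}Ny-\frac\lambda Ny\circ\theta$. By Halanay's inequality it decays at a rate that stays bounded away from zero as $\lambda\to\infty$.
}\end{Remark}

\subsection{Proof of Theorem \ref{slow}}

The velocities solve a linear system
\begin{equation}\label{lin}
\dot u_i(t)=\lambda\sum_{j\ne i}w_{ij}(t)\big(u_j(\theta(t))-u_i(t)\big),\qquad0<w_{ij}(t)\le1/N .
\end{equation}
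We view $u$ as a function of the \emph{state} $(i,t)$. The \emph{window at $t$} is $\{1,\dots,N\}\times[\theta(t),t]$. As in \cite{RC,Co}, we work with the diameter $D(t)$ of the values of $u$ on a whole window.

The \emph{walker} is the following Markov process on states. While its label is $i$, its date $s$ slides downwards at unit speed, and it jumps to $(j,\theta(s))$ at rate $\lambda w_{ij}(s)$. (The coefficients are extended to negative times within the same bounds.) It thus traces a random path \eqref{path}, whose kicks are the lengths of the slides. It slides over a length $\ell$ without jumping with probability at least $e^{-\lambda\ell}$.

\begin{Lemma}\label{walk}
Let $u$ solve \eqref{lin} for $t\ge s$, and let $F$ be a closed set of states containing all states of date at most $s$. If $x$ has date at least $\theta(s)$ and $X$ is the first state of $F$ visited by the walker started at $x$, then $u(x)=\EE\,u(X)$.

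In particular, $u$ stays in the convex hull of its values on the window at $s$, and $D$ is nonincreasing. If one state $y$ of date at least $s$ is visited with probability at least $\alpha$ from every state of the window at $t$, then $D(t)\le(1-\alpha)D(s)$.
\end{Lemma}

\begin{proof}
Let $x=(i,t)\notin F$, and let $s'<t$ be the largest date with $(i,s')\in F$. Variation of constants on $[s',t]$ says that $u(x)$ is the expected value of $u$ after the first jump, or at $(i,s')$ if no jump occurs before. We iterate this; the number of jumps is bounded since $\tau\ge\underline\tau$. If $F$ consists only of the states of date at most $s$, then $X$ lies in the window at $s$, which gives the second assertion. Adding $y$ to $F$ writes $u(x)$ as $\alpha u(y)$ plus $1-\alpha$ times a point of the convex hull, which gives the third.
\end{proof}

The \emph{frozen system} is \eqref{lin} with $w_{ij}(t)\equiv w_{ij}$. Let $\mathcal X$ be the space of continuous real functions on the window at $0$, modulo constants, with the norm $D(0)$. Let $M$ be the time-one map of the frozen system on $\mathcal X$. Then $\|M\|\le1$. Since $|\dot u_i|\le\lambda D(0)$ for $t\ge0$, the map $M^n$ is compact for $n\ge\overline\tau$. We write its spectral radius as $e^{-n\gamma}$.

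We have $\gamma\in(0,\infty]$. Indeed, for fixed $n>3\overline\tau+2$, a walker from the window at $n$ reaches the label $1$ in two steps and then slides to $(1,0)$ with probability bounded below. So $\|M^n\|<1$.

\begin{Lemma}\label{nonlinear}
If the degrees are not all equal, then $r(\lambda,\xi)=\gamma$.
\end{Lemma}

\begin{proof}
Here $\lambda$ is fixed. Let $M_n$ be the map of $\mathcal X$ defined by \eqref{lin} between the times $n$ and $n+1$. Gronwall's lemma gives $\|M_n-M\|\le C\max_{i,j}\sup_{[n,n+1]}|w_{ij}(t)-w_{ij}|$. Along a solution converging to $\xi$ we thus have $M_n\to M$, hence $\limsup D(n)^{1/n}\le e^{-\gamma}$. This proves $r(\lambda,\xi)\ge\gamma$, and we may assume $\gamma<\infty$.

We next construct a solution that converges to $\xi$ with $D(n)^{1/n}\to e^{-\gamma}$. Split $\mathcal X=\mathcal X'\oplus\mathcal X''$, where $\mathcal X'\neq\{0\}$ is the finite-dimensional spectral subspace of the eigenvalues of modulus $e^{-\gamma}$. In suitable equivalent norms, $\|Mu'\|\ge\nu'\|u'\|$ on $\mathcal X'$ and $\|Mu''\|\le\nu''\|u''\|$ on $\mathcal X''$, with $\nu''<\nu'$. So there is $\eta>0$ with the following property: as long as $|w_{ij}(t)-w_{ij}|\le\eta$, we have $D(t)\le Ce^{-t/C}D(0)$, and the maps $M_n$ preserve the cone $\{\|u''\|\le\|u'\|,\ u'\ne0\}$.

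Fix a unit vector $\omega\in\RR^d$ and a function $u$ on the window at $0$ whose class is a nonzero element of $\mathcal X'$. For $y\in[-\delta,\delta]^N$ take the initial data
$$v_i(t)=u_i(t)\,\omega,\qquad x_i(t)=\xi_i+\Big(y_i+\int_0^tu_i\Big)\omega .$$
The solution keeps this form. Choose $\delta$ small, and then $D(0)$ small. A continuation argument shows that the weights stay within $\eta$ of $w_{ij}$ and that $\int_{\theta(0)}^\infty d_V\le\delta$. The map $y\mapsto\big(\int_0^\infty(u_1-u_i)\big)_i$ therefore sends the cube into itself. It is continuous, because the exponential bound is uniform in $y$. At a fixed point, given by Brouwer's theorem, the solution converges to $\xi$. By the cone condition, its components $u_n'\in\mathcal X'$ at the times $n$ are nonzero and satisfy $u'_{n+1}=Mu'_n+o(\|u'_n\|)$. Hence $D(n)^{1/n}\to e^{-\gamma}$.

Suppose that this solution has $d_V(t)=O(e^{-rt})$, and that $\kappa_1\ne\kappa_2$, say. From the equation,
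$$\dot v_i(t)=\lambda\kappa_i\big(v_1(\theta(t))-v_1(t)\big)+O(e^{-rt})+o(D(t)),$$
so $\kappa_2\dot v_1-\kappa_1\dot v_2=O(e^{-rt})+o(D(t))$. We integrate between two dates of $[\theta(t),t]$ and replace $v_2$ by $v_1$, with an error $O(e^{-rt})$. Since $\kappa_2-\kappa_1\neq0$, we get $D(t)\le Ce^{-rt}+o(1)D(t-\overline\tau)$. Thus $D(t)=O(e^{-rt})$, and $r\le\gamma$.
\end{proof}

In the rest of this section we only consider the frozen system, with $\lambda\ge1$. Constants $C$ may depend on the auxiliary parameters, but never on $\lambda$. Since $M$ need not be normal, a long transient does not by itself give an eigenvalue near the unit circle. The next lemma shows that it does, up to a polynomial factor.

\begin{Lemma}\label{spec}
If $\|M^n\|>1/2$, then $n\le C\lambda^2(1+1/\gamma)$.
\end{Lemma}

\begin{proof}
Carleman's inequality \cite[Theorem XI.6.27]{DS} states that a Hilbert-Schmidt operator $A$ with eigenvalues $\mu_j\ne1$ satisfies
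$$\|(1-A)^{-1}\|\prod_j|(1-\mu_j)e^{\mu_j}|\le\exp\big(\tfrac12+\tfrac12\|A\|_{HS}^2\big).$$
We have $\sum|\mu_j|^2\le\|A\|_{HS}^2$, and $|(1-\mu)e^\mu|\ge e^{-|\mu|^2}$ for $|\mu|\le1/2$. So if all $|\mu_j|\le1/2$, then
\begin{equation}\label{carl}
\|(1-A)^{-1}\|\le\exp\big(\tfrac12+\tfrac32\|A\|_{HS}^2\big).
\end{equation}
Let $k=\lceil\overline\tau+2/\gamma\rceil$ and $Q=M^k$. Let $\mathcal H$ be the space of complex $H^1$ functions on the window at $0$, modulo constants, with
$$\|u\|_{\mathcal H}^2=\sum_i\int_{\theta(0)}^0|\dot u_i|^2+\sum_i|u_i(0)-u_1(0)|^2 .$$
It embeds continuously in the complexification of $\mathcal X$, and $Q$ maps the latter into $\mathcal H$ with norm at most $C\lambda$. Each functional $u\mapsto\frac d{ds}(Qu)_i(s)$ or $u\mapsto(Qu)_i(0)-(Qu)_1(0)$ has norm at most $C\lambda$ on $\mathcal H$. Summing over an orthonormal basis gives $\|Q\|_{HS}\le C\lambda$.

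The eigenvalues of $Q$ have modulus at most $e^{-2}<1/4$. We apply \eqref{carl} to $A=zQ$ with $|z|=2$, and Cauchy's formula gives $\|Q^j\|_{\mathcal H}\le2^{-j}e^{C\lambda^2}$. Therefore $\|M^{k(j+1)}\|\le C\lambda2^{-j}e^{C\lambda^2}$, which is at most $1/2$ for some $j=O(\lambda^2)$. As $\|M^n\|$ is nonincreasing, $n<k(j+1)$.
\end{proof}

The labels of the walker now form a Markov chain with transition probabilities $w_{ij}/\kappa_i>0$. The variables $\lambda\kappa_{i_k}e_k$ are independent of this chain and of each other, and are exponential with mean $1$. Given a path of cost $\sigma$ and a precision $\eta>0$, the walker \emph{follows} the path if it has the same labels and each of its kicks exceeds the prescribed one by an amount in $[0,\eta]$. This has probability at least
\begin{equation}\label{follow}
C^{-1}e^{-\lambda\sigma},
\end{equation}
where $C$ depends on $\eta$ and on the number of steps. By \eqref{lip}, the error in the final date is as small as we wish when $\eta$ is small.

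\begin{Lemma}\label{trap}
Let $I=(a,b)$ be a trap of depth $h$, and let $0<\delta<h/4$. There is an integer $m$ such that the following holds with probability tending to $1$ as $\lambda\to\infty$, uniformly over the initial states with date in $[b-\delta,b]$. During its first $e^{\lambda(h-4\delta)}$ steps, the date of the walker stays in $\bigcup_k\theta^k((a,b])$, and any $m$ consecutive indices $j$ include one with $z_j\in[b-\delta,b]$.
\end{Lemma}

\begin{proof}
Consider a path of $mq$ steps with $z_0\in[b-\delta,b]$ and cost at most $h-3\delta$. Then $z_j>a+\delta$ for all $j\le m$. Otherwise, adding a kick of size at most $\delta$ at each end would give a path from $b$ that passes $a$ at cost less than $h$. In particular the $k$th slide stays in $\theta^k((a,b])$.

Let $g>0$ be the minimum of $G(z)-z$ on $[a+\delta,b-\delta]$. If $z_1,\dots,z_m<b-\delta$, then \eqref{zj} gives $b-a\ge(m-1)g-2^qh/\kappa_*$. We fix $m$ so large that this is false. The path then returns to $[b-\delta,b]$, and the argument can be repeated from there.

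It thus suffices that no $mq$ consecutive steps cost more than $h-3\delta$. For one such block, this fails with probability at most $C\lambda^{mq}e^{-\lambda(h-3\delta)}$. A union bound ends the proof.
\end{proof}

\begin{Lemma}\label{cross}
Let $z'\le z$ be fixed points of $G$, and let $\ell\ge2\delta>0$. For large $\lambda$, a walker that has passed $z$ passes $z'$ within the next $e^{\lambda\ell}$ steps with conditional probability at least
$$C^{-1}\exp\Big(-\lambda\sum_J\big(h(J)+\delta-\ell\big)^+\Big),$$
where $J$ runs over the traps contained in $[z',z]$.
\end{Lemma}

\begin{proof}
We may assume $z'<z$. Choose fixed points $z=s_0>\dots>s_n=z'$ such that each $J_k=(s_{k+1},s_k)$ has length at most $\delta$ or contains no fixed point. Put $\ell_k=h(J_k)+\delta$ if $J_k$ is a trap, and $\ell_k=2\delta$ otherwise. From the date $s_k$ and any label, some path of cost at most $\ell_k$ passes $s_{k+1}$. This is clear for a trap and for a short interval. In the remaining case $G(t)<t$ on $J_k$: we kick by $\delta$, iterate $G$ until we are within $\delta$ of $s_{k+1}$, and kick again.

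We extend these paths by free steps to a common length $L$, a multiple of $q$. By \eqref{follow}, monotonicity and periodicity, a walker that has passed $s_k$ at step $jL$ has passed $s_{k+1}$ at step $(j+1)L$ with conditional probability at least $C^{-1}e^{-\lambda\ell_k}$. Allot $e^{\lambda\ell}/n$ steps to each $k$. Passing is irreversible, so stage $k$ succeeds with conditional probability at least $C^{-1}\min\{1,e^{\lambda(\ell-\ell_k)}\}$. We multiply these bounds.
\end{proof}

By Lemma \ref{nonlinear}, it remains to prove \eqref{main} with $\gamma$ in place of $r(\lambda,\xi)$. Below, $\delta>0$ is small and fixed while $\lambda\to\infty$, and tends to $0$ afterwards.

\medskip\noindent\emph{Step 1: the upper bound.}
There is nothing to prove if $h_2=0$. Otherwise, take traps $(a_1,b_1)$ and $(a_2,b_2)$ in two distinct channels of depth at least $h_2$, with $b_1,b_2\in(\theta(0),0]$. Let $n$ be the multiple of $p$ nearest to $e^{\lambda(h_2-5\delta)}$. Start walkers at $(1,b_1+n)$ and $(1,b_2+n)$, which lie in the window at $n$, and stop them in the window at $0$. They make at most $n/\underline\tau+1$ steps. By Lemma \ref{trap}, their final dates lie, with probability tending to $1$, in the disjoint sets $\bigcup_k\theta^k((a_1,b_1])$ and $\bigcup_k\theta^k((a_2,b_2])$.

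By Lemma \ref{walk}, $\|M^n\|$ is at least the total variation distance between the two final laws, so $\|M^n\|>1/2$. Lemma \ref{spec} gives $\limsup\lambda^{-1}\log\gamma\le-h_2+5\delta$.

\medskip\noindent\emph{Step 2: the lower bound when there is a trap.}
Let $I=(a,b)$ have depth $h_1$, let $m_0$ be the number of channels of depth at least $h_1/2$, and set
$$\ell=\min\{h_1-5\delta,\ h_2+2\delta\},\qquad P=\lceil2e^{\lambda\ell}\rceil .$$
For small $\delta$ we have $\ell\ge2\delta$. The interval $[\theta(b),a]$ contains one trap from each of the other channels, and no other trap. For this interval the sum in Lemma \ref{cross} is zero if $h_1>h_2$, and at most $6m_0\delta$ if $h_1=h_2$.

Start the walker in the window at $b$. We claim that, with probability at least $C^{-1}e^{-\lambda(6m_0+1)\delta}$, it reaches a date in $[b-\delta,b]-jp$ for some $j\le3P/4$. If its initial date is at least $a+\delta$, it only has to follow a free path of bounded length, because $G^j(a+\delta)\to b$. Otherwise it passes $a$ at the first step with probability at least $e^{-\lambda\delta}$, and we apply Lemma \ref{cross} with $z=a$ and $z'=\theta(b)$. To pass $\theta(b)$, the walker must visit a date $\theta^k(b)$, with $k\le e^{\lambda\ell}+1$. From there it follows a free path of at most $q$ steps. This proves the claim.

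Next, $qP\le e^{\lambda(h_1-4\delta)}$ for large $\lambda$. By the strong Markov property and Lemma \ref{trap}, with conditional probability at least $1/2$ the walker later reaches $[b-\delta,b]-j'p$ for some $j'\in[P-m-1,P-2]$. Following a free path of $(P-j')q$ steps, it arrives in $[b-2\delta,b]-Pp$ with label $1$. It then slides to the state $(1,b-2\delta-Pp)$ with probability at least $e^{-2\lambda\delta}$.

This one state is therefore visited from the whole window at $b$ with probability at least $\alpha=C^{-1}e^{-\lambda(6m_0+3)\delta}$. Lemma \ref{walk} and periodicity give $\|M^{Pp+2}\|\le1-\alpha$. Hence $\gamma\ge\alpha/(Pp+2)$, and
$$\liminf\lambda^{-1}\log\gamma\ge-h_2-(6m_0+5)\delta .$$

\medskip\noindent\emph{Step 3: the lower bound when there is no trap.}
Take $1/\delta$ to be an integer. We first prove, for large $\lambda$ and all states $x,y$:
\begin{quote}
$(*)$ With probability at least $e^{-5\lambda\delta}$, the walker from $x$ visits an integer translate of $y$ before its date has dropped by $e^{3\lambda\delta}$.
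\end{quote}
Let $t,s\in\delta\ZZ$. It is enough to show that, from the date $t$, the walker reaches $[s-\delta,s]+\ZZ$ with a prescribed label, after a drop of at most $Ce^{2\lambda\delta}$, with probability at least $C^{-1}e^{-\lambda\delta}$. Indeed, there are finitely many such pairs modulo $1$, and we obtain $(*)$ by adding a slide of length at most $\delta$ at the beginning and one of length at most $2\delta$ at the end.

If $\rho$ is irrational, the common limit set of the orbits contains two distinct points less than $\delta/2$ apart. So $0<\theta^k(t)-\theta^{-l}(s)-n<\delta$ for some $k,l\ge2$ and $n\in\ZZ$. A path with a single kick, of size less than $\delta$, then leads from $t$ to $s+n$, and \eqref{follow} applies.

If $\rho$ is rational, then $G(z)\le z$ for all $z$, so $G^{-l}(s)$ is nondecreasing in $l$ and tends to a fixed point $z'$. After an integer translation of $s$ we may assume $z'<t$. By Lemma \ref{cross} with $\ell=2\delta$, the walker visits some date $\theta^k(z')$ with $k\le e^{2\lambda\delta}$, with probability at least $C^{-1}$. From there, a path of bounded length with a single kick, of size at most $\delta$, leads to $s+\ZZ$. This proves $(*)$.

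Suppose now that $\gamma\le e^{-10\lambda\delta}$ along a sequence $\lambda\to\infty$. Take an eigenvalue $\mu$ of $M$ with $|\mu|=e^{-\gamma}$. Since $\mu\ne1$, adding a constant to an eigenvector gives a complex solution $f\ne0$ of the frozen system on $\RR$ with $f(t+1)=\mu f(t)$. The function $g(i,t)=e^{\gamma t}|f_i(t)|$ is periodic. We normalize its maximum to be $1$, attained at a state $x$. Lemma \ref{walk} and $(*)$ give, for every state $y$,
$$1\le\exp\big(\gamma(e^{3\lambda\delta}+\overline\tau)\big)\,\big(1-e^{-5\lambda\delta}(1-g(y))\big).$$
Hence $1-g(y)\le Ce^{-2\lambda\delta}$, and $|f_i|^2=1+O(e^{-2\lambda\delta})$ on $[\theta^2(0),0]$. We integrate over $[\theta(0),0]$ the identity
$$\frac d{dt}|f_i|^2=\lambda\sum_{j\ne i}w_{ij}\big(|f_j\circ\theta|^2-|f_i|^2-|f_j\circ\theta-f_i|^2\big)$$
and obtain $\|f_j\circ\theta-f_i\|_{L^2}\le Ce^{-\lambda\delta}$ for $i\ne j$. It follows that $\|\dot f_i\|_{L^2}\le C\lambda e^{-\lambda\delta}$ and, using a third label, that $\|f_i-f_{i'}\|_{L^2}\le Ce^{-\lambda\delta}$.

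So the values of $f$ on the window at $0$ have diameter $o(1)$ and modulus $1+o(1)$. But their convex hull contains $\lim_{t\to\infty}f_i(t)=0$, a contradiction. Thus $\liminf\lambda^{-1}\log\gamma\ge-10\delta$, and Theorem \ref{slow} is proved. \qed

\section{A rate independent of the coupling: Lyapunov analysis}\label{S3}

\subsection{The main result}

For a delay with a single channel, Theorem \ref{slow} excludes an exponential loss. In the hyperbolic case there is no loss at all, and the estimate holds for data of any size. We assume:
\begin{equation}\label{one}
\begin{gathered}
\tau\in C^1,\ \rho\text{ is rational, the fixed points of $G$ form exactly}\\
\text{two orbits of $\theta$ in $\RR$, and $G'\ne1$ at these points.}
\end{gathered}
\end{equation}
As before, $D(t)\ge d_V(t)$ is the diameter of the velocities on the window at $t$.

\begin{Theorem}\label{fast}
Assume \eqref{tau} and \eqref{one}, and let $0<\psi_*\le1$. There are positive constants $\lambda_0,r_0,C$, depending only on $\tau$ and $\psi_*$, with the following property. For all $N\ge3$, $\lambda\ge\lambda_0$ and measurable weights $\psi_*\le\psi_{ij}(t)\le1$, not necessarily symmetric or of the form \eqref{pot}, every solution of \eqref{model} satisfies
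\begin{equation}\label{unif}
D(t)\le C\lambda^2e^{-r_0t}D(0),\qquad t\ge0 .
\end{equation}
\end{Theorem}

Potentials with no positive lower bound, including short-range ones, are covered as follows.

\begin{Corollary}\label{cor}
Assume \eqref{tau}, \eqref{pot}, \eqref{one} and $N\ge3$. Then $\liminf_{\lambda\to\infty}r(\lambda,\xi)>0$ for every $\xi$. Moreover, for each $R>0$ there is $\varepsilon>0$ such that, for large $\lambda$, every solution with $d_X\le R$ on $[-\tau(0),0]$ and $D(0)\le\varepsilon/\log\lambda$ satisfies $\sup_td_X(t)\le R+1$ and an estimate \eqref{unif}.
\end{Corollary}

\begin{proof}
Along a solution converging to $\xi$, the weights eventually exceed $\frac12\min_{i,j}\psi(|\xi_i-\xi_j|)$. This gives the first assertion. For the second, take $\psi_*=\min_{[0,R+1]}\psi$. As long as $d_X\le R+1$,
$$d_X(t)\le R+D(0)\int_0^\infty\min\{1,C\lambda^2e^{-r_0s}\}\,ds\le R+C'D(0)\log\lambda .$$
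We choose $\varepsilon<1/C'$ and conclude by continuation.
\end{proof}

\begin{Remark}\label{generic}{\rm
Among the $C^1$ positive $1$-periodic delays with $|\tau'|<1$, those for which $\rho$ is rational and $G'\ne1$ at all fixed points form an open and dense set \cite[Chapter I]{MS}. For such a delay, the right endpoints of the traps are exactly the attracting fixed points of $G$, and these alternate with the repelling ones. Either there is one channel and \eqref{one} holds, or $h_2>0$. So for generic delays and formations with unequal degrees, $r(\lambda,\xi)$ is either bounded away from zero or exponentially small as $\lambda\to\infty$.

The first case forces $\rho=1/q$, because $I$ and $I+1$ must lie in the same channel.
}\end{Remark}

\subsection{Proof of Theorem \ref{fast}}

We use the walker of \eqref{lin} with $w_{ij}(t)=\psi_{ij}(\theta(t))/N$. Its total jump rate lies between $2\lambda\psi_*/3$ and $\lambda$. Constants $C$ depend only on $\tau$ and $\psi_*$.

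The derivative $G'$ is constant on each of the two orbits in \eqref{one}. It is larger than $1$ on one of them, $A$, and smaller than $1$ on the other, $B$. Both sets are therefore invariant under integer translations. Shifting the origin of time only changes the constant in \eqref{unif}, so we assume $0\notin B$. Then $[\theta(0),0]$ contains exactly one point $b$ of $B$, and $b$ is interior.

Let $\delta_A,\delta_B\le1$ be the distance functions to $A$ and $B$, and let $\phi=\delta_B/\delta_A\in[0,\infty]$. This function is $1$-periodic, and $1/\delta_A\le C(1+\phi)$. There is $k_0$ such that
\begin{equation}\label{phi}
\phi\circ\theta^k\le\phi/8\qquad\text{for all }k\ge k_0 .
\end{equation}
Indeed, $\phi\circ\theta\le C\phi$, because $\theta$ is bi-Lipschitz and preserves $A$ and $B$. The ratio $\phi\circ G/\phi$ tends to $1/G'<1$ at $A$ and to $G'<1$ at $B$. Finally, the orbits of $G$ spend a uniformly bounded number of steps outside a given neighborhood of $A\cup B$.

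Fix an integer $m>(k_0+3)\overline\tau+1$. Start the walker at a state $(i,t)$ of the window at $0$, and stop it in the window at $-m$, at a date $S$. For a constant $K\ge1$ we consider the Lyapunov function
$$W=\min\{\lambda\phi,\ \lambda^2/K\}.$$

\begin{Lemma}\label{drift}
There are $K$, $K_0$ and $\sigma<1$, depending only on $\tau$ and $\psi_*$, such that $\EE\,W(S)\le\sigma W(t)+K_0$ for large $\lambda$.
\end{Lemma}

\begin{proof}
The number $k$ of jumps before stopping is at most $k_1=\lceil m/\underline\tau\rceil$. Let the walker run on after stopping, and put $\zeta=2^{k_1}\sum_{j\le k_1}e_j$. Then $\EE\,\zeta^2\le C/\lambda^2$, and $0\le\theta^k(t)-S\le\zeta$ by \eqref{lip}. If $\zeta\le1$, then $-(k+1)\overline\tau\le\theta^k(t)\le1-m$, so $k>k_0$. We also have $\delta_A(\theta^k(t))\ge\eta\,\delta_A(t)$, where $\eta=(1-c)^{k_1}$.

Assume first that $\phi(t)<\lambda/K$. On the event $\zeta\le\eta\,\delta_A(t)/2$, inequality \eqref{phi} gives
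$$\phi(S)\le2\,\frac{\delta_B(\theta^k(t))+\zeta}{\delta_A(\theta^k(t))}\le\frac{\phi(t)}4+\frac{C\zeta}{\delta_A(t)} .$$
The complementary event has probability at most $C/(\lambda\delta_A(t))^2$. Using $1/\delta_A\le C(1+\phi)$ and $\phi(t)^2\le\lambda\phi(t)/K$, we obtain
$$\EE\,W(S)\le\frac{\lambda\phi(t)}4+\frac C{\delta_A(t)}+\frac C{K\delta_A(t)^2}\le\Big(\frac14+\frac C\lambda+\frac C{K^2}\Big)W(t)+C,$$
with $C$ independent of $K$. We fix $K$ so that the bracket is at most $1/2$ for large $\lambda$.

Assume now that $\phi(t)\ge\lambda/K$. Then $W(t)$ is the maximum of $W$, and $|t-a|\le K/\lambda$ for some $a\in A$. Let $K'=K+2K/\eta$. The event
$$K'\le\lambda e_0\le2K',\qquad\lambda e_j\le1\quad(1\le j\le k_1)$$
has probability at least some $\pi_0>0$ that depends only on $\tau$ and $\psi_*$. On this event $\theta^k(a)-S$ is at least $2K/\lambda$ and is $O(1/\lambda)$. For large $\lambda$ it therefore equals $\delta_A(S)$, and $W(S)\le W(t)/2$. Hence $\EE\,W(S)\le(1-\pi_0/2)W(t)$.
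\end{proof}

\begin{Lemma}\label{small}
For each $R>0$ there is $\alpha\in(0,1)$, depending only on $R$ and $\psi_*$, such that the following holds for large $\lambda$. There is a probability measure $\nu$ such that the law of the stopped walker is at least $\alpha\nu$ whenever $W(t)\le R$.
\end{Lemma}

\begin{proof}
For large $\lambda$, the condition $W(t)\le R$ implies $|t-b|\le R/\lambda$. At a jump, each admissible label is chosen with probability at least $\psi_*/N$. Given a label $l$, at least $N-2\ge N/3$ labels differ from both $i$ and $l$. So with probability at least $(1-e^{-2\psi_*/3})^2\psi_*^2/(3N)$, the first two kicks are at most $1/\lambda$ and $i_2=l$. In that case $|t_2-\theta^2(b)|\le(4R+8)/\lambda$. With conditional probability at least $e^{-8R-16}$, the walker then slides to the date $s_*=\theta^2(b)-(4R+8)/\lambda>-m$. These events are disjoint for different $l$. We take for $\nu$ the law of the stopped walker started at the date $s_*$ with a uniformly distributed label.
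\end{proof}

We conclude with the form of Harris' theorem given by Hairer and Mattingly \cite[Theorem 1.3]{HM}. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PW\le\sigma W+K_0$, and that $\mathcal P(x,\cdot)\ge\alpha\nu$ on $\{W\le R\}$ for some $R>2K_0/(1-\sigma)$. Then there are $\beta>0$ and $\bar\alpha<1$, depending only on $\sigma,K_0,R,\alpha$, such that $\mathcal P$ contracts the distance $\int(1+\beta W)\,d|\mu_1-\mu_2|$ between probability measures by the factor $\bar\alpha$.

Identify the windows at integer times by translation. Lemmas \ref{drift} and \ref{small} apply, with the same constants, to the kernel from the window at $(j+1)m$ to the window at $jm$, for every $j\ge0$. Since $W\le\lambda^2$, two walkers started in the window at $nm$ reach the window at $0$ with laws at total variation distance at most $(2+2\beta\lambda^2)\bar\alpha^n$. Lemma \ref{walk}, applied to the projections of the velocities on unit vectors, gives $D(nm)\le C\lambda^2\bar\alpha^nD(0)$. As $D$ is nonincreasing, \eqref{unif} follows. \qed

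\section{An example}\label{S4}

Let the degrees of $\xi$ be not all equal, and let
$$\tau(t)=1+\varepsilon\sin(2\pi kt),\qquad k\in\{1,2,\dots\},\quad0\le2\pi k\varepsilon<1 .$$
All these delays have mean $1$ and rotation number $1$, and $G(t)=t-\varepsilon\sin(2\pi kt)$. As $\lambda\to\infty$ there are three regimes:
\begin{center}
\begin{tabular}{lll}
$\varepsilon=0$ & no channel & $e^{-o(\lambda)}\le r(\lambda,\xi)\le C\lambda^{-2}$,\\[2pt]
$\varepsilon>0$, $k=1$ & one channel & $\liminf r(\lambda,\xi)>0$,\\[2pt]
$\varepsilon>0$, $k\ge2$ & $k$ channels & $r(\lambda,\xi)=\exp\big(-\frac{\kappa_*}{2k}\lambda+o(\lambda)\big)$.
\end{tabular}
\end{center}
The second line is Corollary \ref{cor}. The third follows from Theorem \ref{slow} and Remark \ref{integer}, since all traps have length $1/(2k)$. Its exponent does not depend on the amplitude $\varepsilon$.

In the first line, the lower bound is Theorem \ref{slow}. The upper bound is a standard large-delay computation (compare \cite{LWY}). Put $w_{ii}=0$, and let $\nu(s)$ be the eigenvalue of the matrix $\big(w_{ij}/(\kappa_i+s)\big)$ that continues the simple eigenvalue $\nu(0)=1$. It is analytic near $0$ and real for real $s$. By the implicit function theorem, the equation $z=2\pi\mathrm i+\log\nu(z/\lambda)$ has a root
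$$z=2\pi\mathrm i\,\big(1+\nu'(0)/\lambda\big)+O(\lambda^{-2}).$$
Multiplying the corresponding eigenvector by $e^{zt}$ gives a nonconstant solution of the frozen system. Hence $\gamma\le-\operatorname{Re}z=O(\lambda^{-2})$.

For instance, take the potential $\psi(s)=(1+s^2)^{-2}$ of the simulation in \cite{PT}, and let $\xi$ be the triangle $(0,0),(0,1),(1,0)$ from which that simulation starts. The degrees are $1/6$, $13/108$ and $13/108$. For $k=2$ and any admissible $\varepsilon>0$, the optimal rate is $\exp(-13\lambda/432+o(\lambda))$.

We can also identify the worst periodic delay. Since $h_1+h_2\le\kappa_*\overline\tau$, we always have $h_2\le\kappa_*\overline\tau/2$. Equality holds for $\tau(t)=1-\varepsilon\sin^2(2\pi t)$ with $0<2\pi\varepsilon<1$, which has two channels with traps of length $1/2$. So the worst exponent is attained under any bound $c>0$ on $|\tau'|$, however small.

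\section{Conclusion and further comments}\label{S5}

At strong coupling, the size of a periodic delay and of its derivative do not determine the speed of consensus. Within the model of \cite{PT}, an exponential loss of the kind present in the estimates of \cite{RC,Co} is real exactly when the delay has two or more channels, at least for formations with unequal degrees. The walker explains why. Each channel carries its own value of the velocity, and different channels exchange information only through exponentially rare events. A single hyperbolic channel instead focuses all the information on one instant of each window.

Theorem \ref{slow} concerns the asymptotic rate, and gives no bound on the transient of a solution that starts far from its limit formation. When $h_2=0$ and \eqref{one} fails, for instance when $\rho$ is irrational, we have not determined the precise order of $r(\lambda,\xi)$.

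\paragraph{Towards the size of the flock.}
With two channels, velocity differences can persist for an exponentially long time. If their average over a period does not vanish, the agents may drift far apart in the meantime. We do not know whether, for a short-range potential, this makes the basin of attraction of consensus exponentially small in $\lambda$. Corollary \ref{cor} shows that it does not happen under \eqref{one}.

\end{document}
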